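# The Distribution of the Fixed Point Covariance Estimate in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed dimension $m$, the Fixed Point (FP) covariance estimate built from $N$ complex compound Gaussian vectors is asymptotically Gaussian, and it behaves like a normalized Sample Covariance Matrix (SCM) of $mN/(m+1)$ Gaussian vectors. This paper removes the restriction on the dimension and replaces weak convergence by total variation. For all $m\ge2$ and $N\ge m+3$, the law of the whole FP estimate is within $CN^{-\gamma}$ of that of the normalized SCM of $N$ independent *K-distributed* vectors with shape parameter $m(N-m)/N$. The constants $C,\gamma>0$ are absolute. A second explicit model covers $N=m+1$ and $N=m+2$. For all $N>m\ge 2$, linear functionals of the estimate satisfy a uniform normal approximation, with variance factor $1+1/m+1/(N-m)$ in place of $1+1/m$. The data are centered and have independent Gaussian kernels.

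**Index Terms.** SIRV, Fixed Point estimate, Tyler's estimator, K-distribution, total variation, asymptotic distribution.

## I. INTRODUCTION

The performance of an adaptive detector is governed by the distribution of its covariance estimate. In Gaussian noise, the SCM follows a Wishart law for every dimension and sample size. In impulsive noise, commonly described by Spherically Invariant Random Vectors (SIRV), the SCM is replaced by the FP estimate, also called Tyler's estimator [1], [2]. This estimate is defined implicitly, and its distribution is much harder to obtain.

Pascal, Forster, Ovarlez and Larzabal [3, Theorem V.4] established its asymptotic normality in the complex case, for fixed $m$. Their covariance is $(m+1)/m$ times that of the normalized Gaussian SCM. The real counterpart is in [1], and the comparison with the SCM was sharpened in [4], still for fixed $m$.

Growing dimensions have been studied mostly for real data. Dümbgen [5] considered $m/N\to0$. When $m/N$ tends to a limit in $(0,1)$, the estimate is close to the SCM in operator norm [6], its weights concentrate [7], [8], and linear spectral statistics satisfy a central limit theorem (see the account and application in [9]). Optimal error bounds for $N$ above a constant multiple of $m$ were obtained in [10], improving on [11]. These works bound the error or treat particular statistics. They do not identify the law of the whole matrix when $m$ is comparable to $N$, and they do not cover bounded $N-m$.

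The present paper gives this law in all regimes, up to a vanishing total variation error. The FP weights are a complicated function of the data. We show that, for $N\ge m+3$, they can be replaced by i.i.d. Gamma variables that are *independent of the data*. The resulting model is the SCM of K-distributed clutter.

Several tools are borrowed. The balancing form of the FP equation is the frame scaling viewpoint of [11], and passing to the orthogonal subspace is Naimark (or Gale) duality [12]. The analysis through weights follows [6], [8]. Lemma III.1 is a Ward identity, akin to the formulas for correlation functions of unitary integrals in [13]. Using Gaussian noise to turn a coupling of spectra into a total variation bound is a known device; see [14].

Section II defines the estimates. Section III writes their laws as Wishart mixtures, and Section IV states the main results. The longer proofs are in the Appendices.

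## II. PROBLEM FORMULATION

### A. Statistical Framework

The secondary data are $\mathbf c_i=\sqrt{\tau_i}\,\mathbf M^{1/2}x_i$, $1\le i\le N$. The $x_i$ are independent $\mathcal{CN}(0,I_m)$ vectors, $\mathbf M$ is positive definite, and the textures $\tau_i>0$ are arbitrary. Throughout, $N>m\ge2$ and
$$k=N-m,\qquad p=\min(m,k),\qquad c=\frac mN,\qquad \kappa=\frac{mk}{N}.$$
Thus $1/\kappa=1/m+1/k$ and $p/2\le\kappa\le p$. The Gamma law with shape $s$ and mean one is denoted $\mathcal G_s$. A SIRV with independent texture of law $\mathcal G_s$ is K-distributed with shape $s$.

### B. Covariance Matrix Structure Estimation

The FP estimate solves
$$\widehat{\mathbf M}_{FP}=\frac mN\sum_{i=1}^N\frac{\mathbf c_i\mathbf c_i^H}{\mathbf c_i^H\widehat{\mathbf M}_{FP}^{-1}\mathbf c_i}.\tag{1}$$
When any $m$ of the data are linearly independent, which holds almost surely, the positive definite solution exists and is unique up to scale [2]. As in [3], all estimates are normalized by $\operatorname{Tr}(\mathbf M^{-1}\widehat{\mathbf M})=m$.

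Write $[A]=mA/\operatorname{Tr}A$, $X=(x_1,\dots,x_N)$ and $G=(XX^H)^{1/2}$. The first comparison model is the normalized SCM of K-distributed data:
$$\widehat{\mathbf M}_K=\mathbf M^{1/2}\Big[\sum_{i=1}^Nw_ix_ix_i^H\Big]\mathbf M^{1/2},\qquad w_i\sim\mathcal G_\kappa .$$
The second is
$$\widehat{\mathbf M}_D=\mathbf M^{1/2}\big[GU\operatorname{diag}(\lambda_1,\dots,\lambda_m)U^HG\big]\mathbf M^{1/2},\qquad\lambda_i\sim\mathcal G_k,$$
where $U$ is Haar unitary. The $w_i$, the $\lambda_i$, $U$ and $X$ are all independent. Since (1) is equivariant and free of the textures, the proofs take $\mathbf M=I$ and $\tau_i=1$.

## III. REDUCTION TO WISHART MIXTURES

### A. Notations

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\pi_j(v)=\sum_iv_i^j$. For $b\in(0,\infty)^m$, let $\mu_b$ be the law of $[GU\operatorname{diag}(b)U^HG]$. It is unchanged by permuting or rescaling $b$. Put $\mathrm{TV}(b,b')=d_{TV}(\mu_b,\mu_{b'})$.

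A positive diagonal matrix $D$ *balances* a subspace $\mathcal V\subset\mathbb C^N$ if the orthogonal projector on $D^{1/2}\mathcal V$ has constant diagonal.

Let $Y$ be a $p\times N$ standard complex Gaussian matrix with columns $y_i=\sqrt{pr_i}\,\omega_i$. Here $r_i\sim\mathcal G_p$, and the $\omega_i$ are uniform unit vectors independent of the $r_i$. Let $T$ be the FP estimate of the $\omega_i$, scaled so that the numbers $h_i=\omega_i^HT^{-1}\omega_i$ sum to $N$. *The vector $h$ is independent of $r$.*

### B. Results

**Proposition III.1 (Mixture representation).** *The laws of $\widehat{\mathbf M}_{FP}$ and $\widehat{\mathbf M}_K$ have the form $E\mu_b$. Here $b$ is the spectrum of the compression $B$ of $D=\operatorname{diag}(d_i)$ to a uniformly distributed $m$-dimensional subspace $\mathcal V$.*

1. *For $\widehat{\mathbf M}_K$, $d_i=w_i$ is independent of $\mathcal V$.*
2. *For $\widehat{\mathbf M}_{FP}$, $D$ balances $\mathcal V$. If $m\le k$, one may take $\mathcal V=\operatorname{range}Y^H$ and $d_i=1/(r_ih_i)$. If $k<m$, one may take $\mathcal V^\perp=\operatorname{range}Y^H$ and $d_i=r_ih_i$.*
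3. *In both cases, $B^{-1}$ has the spectrum of the compression of $D^{-1}$ to $D^{1/2}\mathcal V$.*

*Proof:* Write $X=GV$, where $V$ has orthonormal rows, is uniform, and is independent of $G$. Let $\mathcal V=\operatorname{range}V^H$. The matrix $XDX^H$ solves (1) with weights $d_i$ exactly when $d_ix_i^H(XDX^H)^{-1}x_i=m/N$ for all $i$, that is, when $D$ balances $\mathcal V$. Up to scale, this $D$ depends only on $\mathcal V$.

In both models $XDX^H=GBG$ with $B=VDV^H$. The matrix $B$ is independent of $G$ and unitarily invariant, which gives the mixture form.

The matrix $\operatorname{diag}(1/(r_ih_i))$ balances $\operatorname{range}Y^H$. Since $(D^{1/2}\mathcal V)^\perp=D^{-1/2}\mathcal V^\perp$, statement 2 follows. Finally, $\tilde V=B^{-1/2}VD^{1/2}$ has orthonormal rows and $\tilde VD^{-1}\tilde V^H=B^{-1}$. ∎

The projectors on $\mathcal V$ and $D^{1/2}\mathcal V$ are denoted $P$ and $Q$. For the FP estimate, $Q_{ii}=c$ and $Q$ depends only on the $\omega_i$.

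Let $g_1,\dots,g_m$ be independent $\mathcal{CN}(0,I_N)$ vectors, and set $H_i=g_ig_i^H-I$. The law $\mu_b$ is unitarily invariant, and its eigenvalues are the normalized nonzero eigenvalues of $\sum b_ig_ig_i^H$. Hence $\mathrm{TV}(b,b')$ is the supremum of $|\Phi(b)-\Phi(b')|$, where $\Phi(b)=EF$ and $F$ is a $[0,1]$-valued function of these eigenvalues. For distinct indices, define
$$\varphi(i_1,\dots,i_n)=\frac{E[F\operatorname{Tr}(H_{i_1}\cdots H_{i_n})]}{b_{i_1}\cdots b_{i_n}}.$$

**Lemma III.1 (Divided differences).** *One has $\partial_i\Phi=\varphi(i)$. If $\mathbf l$ is a possibly empty list of distinct indices not containing $i\ne j$, then*
$$\varphi(i,\mathbf l)-\varphi(j,\mathbf l)=(b_i-b_j)\,\varphi(i,j,\mathbf l).\tag2$$
*Moreover, $E|\operatorname{Tr}(H_{i_1}\cdots H_{i_n})|^2=N^n$, and traces with different index sets are orthogonal.*

**Proposition III.2 (Comparison of spectra).**

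(a) *$\mathrm{TV}(b,b')\le\sqrt N\,|\log b-\log b'|$.*

(b) *Suppose $u=b'-b$ is supported on disjoint index sets $\mathcal I_\ell$. Suppose that, on each set, all the $b_i,b_i'$ lie in an interval of length $\eta$ contained in $[t_0,\infty)$, with $0<t_0\le1$. Then*
$$\mathrm{TV}(b,b')^2\le\frac2{t_0^4}\sum_\ell\bigg(\frac N{|\mathcal I_\ell|}\Big(\sum_{i\in\mathcal I_\ell}u_i\Big)^2+N^2\eta^2\|u\|_\infty^2\bigg).$$

(c) *Let $3\le J\le m$, $b=1+\sqrt c\,f$ and $b'=1+\sqrt c\,f'$. Assume that $\pi_1(f)=\pi_1(f')=0$, $\pi_2(f)\ge1/2$, and $\|f\|_\infty,\|f'\|_\infty\le\zeta\le1/4$. Assume also that $|\pi_j(f)-\pi_j(f')|\le\vartheta\le1/4$ for $2\le j\le J$. Then*
$$\mathrm{TV}(b,b')\le C_J\big(\vartheta+\zeta|f-f'|^2+m^{3/2}\zeta^J\big).$$

*Proof of both statements:* See Appendix A. ∎

## IV. ASYMPTOTIC DISTRIBUTION

### A. Notations

Let $\Delta=\mathbf M^{-1/2}\widehat{\mathbf M}_{FP}\mathbf M^{-1/2}-I$ and $\boldsymbol\delta=\operatorname{vec}\Delta$. Let $\Pi$ be the commutation matrix, defined by $\Pi\operatorname{vec}A=\operatorname{vec}A^\top$. The constants $C,\gamma,\epsilon>0$ below are absolute. In particular, they do not depend on $m$, $N$, $\mathbf M$ or the textures.

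### B. Results

**Theorem IV.1 (Distribution of $\widehat{\mathbf M}_{FP}$).** *For all $m\ge2$ and $N\ge m+3$,*
$$d_{TV}\big(\widehat{\mathbf M}_{FP},\widehat{\mathbf M}_K\big)\le CN^{-\gamma}.$$

**Theorem IV.2 (Few data in excess).** *If $m\ge2$ and $1\le N-m\le N^\epsilon$, then*
$$d_{TV}\big(\widehat{\mathbf M}_{FP},\widehat{\mathbf M}_D\big)\le CN^{-\epsilon}.$$

*Proof of both theorems:* Appendix E fixes $\epsilon\le1/100$ and treats $k\le N^\epsilon$. Appendix C treats $m\le N^\epsilon$, and Appendix D treats $p\ge N^\epsilon$. Bounded values of $N$ are absorbed in $C$. ∎

**Theorem IV.3 (Second order moments and normal approximation).** *For all $N>m\ge2$,*
$$E[\boldsymbol\delta\boldsymbol\delta^H]=\sigma^2\Big(I-\tfrac1m\operatorname{vec}I\,(\operatorname{vec}I)^\top\Big),\qquad E[\boldsymbol\delta\boldsymbol\delta^\top]=\sigma^2\Big(\Pi-\tfrac1m\operatorname{vec}I\,(\operatorname{vec}I)^\top\Big),$$
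*where*
$$\Big|N\sigma^2-\Big(1+\frac1m+\frac1{N-m}\Big)\Big|\le CN^{-\gamma}.$$
*For every traceless Hermitian $A$ with $\|A\|_F=1$, the Kolmogorov distance between the law of $\sqrt N\operatorname{Tr}(A\Delta)$ and $\mathcal N\big(0,1+\frac1m+\frac1{N-m}\big)$ is at most $CN^{-\gamma}$.*

*Proof:* See Appendix F. ∎

### C. Synthesis

For fixed $m$, Theorem IV.3 and the Cramér–Wold device give back Theorem V.4 of [3]. Table I compares the variance factors. Its first line follows from the independence of the trace and the shape of a white Wishart matrix.

**TABLE I. Second order moments**

| Estimate | $N\sigma^2$ |
|---|---|
| Normalized SCM of $n$ Gaussian data | $Nm/(mn+1)$ |
| FP, fixed $m$ [3] | $1+1/m+o(1)$ |
| FP, any $N>m\ge2$ | $1+1/m+1/(N-m)+O(N^{-\gamma})$ |

- At the level of second order moments, the rule of $mN/(m+1)$ equivalent data is asymptotically correct if and only if $N-m\to\infty$.
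- When $N-m$ is bounded, no Gaussian sample size $n\ge m$ reproduces these moments, since such an SCM has $N\sigma^2\le N/m\to1$.
- Theorem IV.1 applies to all events at once. Any scale invariant detector acting on an independent test cell has the same false alarm and detection probabilities with $\widehat{\mathbf M}_{FP}$ as with $\widehat{\mathbf M}_K$, up to an additive $CN^{-\gamma}$. The same holds for the joint law of all eigenvalues and eigenvectors.

## V. CONCLUSION

For $N\ge m+3$, the FP estimate in any SIRV noise is asymptotically indistinguishable from the normalized SCM in one specific K-distributed noise, uniformly in the dimension. The exponent $\gamma$ obtained here is small and has not been optimized. For $N-m\in\{1,2\}$, the law is described by Theorem IV.2, and we do not claim that the K-distributed model applies.

## APPENDIX A: PROOF OF LEMMA III.1 AND PROPOSITION III.2

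**Lemma III.1.** Differentiating the density of $\sqrt{b_i}\,g_i$ gives $\partial_i\Phi=\varphi(i)$. The last assertion follows from independence, $EH_i=0$, and $E[(H_i)_{st}\overline{(H_i)_{s't'}}]=\delta_{ss'}\delta_{tt'}$.

For (2), condition on all vectors except $u=\sqrt{b_i}\,g_i$ and $v=\sqrt{b_j}\,g_j$. Let $A$ be the product of the $H_l$ along $\mathbf l$. Both $F$ and Lebesgue measure are invariant under $(u,v)\mapsto(u,v)O$ for $O\in U(2)$. The operator $\mathcal L=u^\top\partial_v-\bar v^\top\partial_{\bar u}$ is a complex combination of generators of this action. Therefore
$$\int F\,\mathcal L\big(u^HAv\;e^{-|u|^2/b_i-|v|^2/b_j}\big)=0 .$$
This reads
$$E\big[F\operatorname{Tr}\big((b_ig_ig_i^H-b_jg_jg_j^H)A\big)\big]=(b_i-b_j)\,E\big[F\operatorname{Tr}(g_jg_j^Hg_ig_i^HA)\big].$$
Substituting $gg^H=H+I$ yields
$$E\big[F\operatorname{Tr}((b_jH_i-b_iH_j)A)\big]=(b_i-b_j)\,E\big[F\operatorname{Tr}(H_jH_iA)\big].$$
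Exchanging $i$ and $j$ and dividing by the $b$'s gives (2).

**Part (a).** Interpolate $\log b$ linearly, and use orthogonality and the Cauchy–Schwarz inequality.

**Part (b).** Interpolate $b$ linearly. On a set $\mathcal I$ of size $L$, where $u$ has mean $\bar u$, (2) gives
$$\sum_{\mathcal I}u_i\partial_i\Phi=\bar u\sum_{\mathcal I}\varphi(i)+\frac1L\sum_{i<j\in\mathcal I}(u_i-u_j)(b_i-b_j)\varphi(i,j).$$
Sum over the sets. All the traces involved are orthogonal, so Cauchy–Schwarz gives the bound.

**Part (c).** Iterating (2) gives Newton's formula
$$\varphi(i)=\sum_{n=1}^J\varphi(l_n,\dots,l_1)\prod_{s<n}(b_i-b_{l_s})+\varphi(i,l_J,\dots,l_1)\prod_{s\le J}(b_i-b_{l_s}).$$
The last term is read as zero if $i$ is one of the $l_s$.

Choose $J$ disjoint index sets of size $L=\lfloor m/J\rfloor$, and average over $l_s$ in the $s$-th set. Different lists then have different index sets. By orthogonality, an average of $\varphi(l_n,\dots,l_1)$ with bounded coefficients is at most $C_J(N/L)^{n/2}\le C_J'c^{-n/2}$. Consequently, at any point $1+\sqrt c\,z$ with $\|z\|_\infty\le2\zeta$,
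$$\frac{\partial\Phi}{\partial z_i}=\sum_{j=0}^{J-1}a_jz_i^j+R_i,\qquad|a_j|\le C_J,\quad|R_i|\le C_J\sqrt m\,\zeta^J,\tag3$$
where the $a_j$ do not depend on $i$.

Sort $f$ and $f'$ increasingly. This does not increase $\Lambda=|f-f'|$, and it makes $\langle f,f'\rangle\ge0$ because both vectors are centered. Put
$$f_t=(1-t)f+tf',\qquad n_t=(1-t)\pi_2(f)+t\pi_2(f').$$
Then $\pi_2(f_t)=n_t-t(1-t)\Lambda^2\ge n_t/4$. Hence $s_t=(n_t/\pi_2(f_t))^{1/2}$ lies in $[1,2]$ and satisfies $|\dot s_t|\le C\Lambda^2/n_t\le C'$.

Along the path $z_t=s_tf_t$, one has $\pi_1=0$ and $|\dot\pi_2|\le\vartheta$. For $3\le j\le J$, the second derivative of $\pi_j(f_t)$ is at most $J^2\zeta\Lambda^2$ in modulus, and $|\pi_j(f_t)|\le\zeta n_t$. Thus $|\frac d{dt}\pi_j(z_t)|\le C_J(\vartheta+\zeta\Lambda^2)$. Integrating (3) along $z_t$ proves (c). ∎

## APPENDIX B: THE WEIGHTS OF THE FP ESTIMATE

We write $\xi\prec a$, or $\xi=O_\prec(a)$, if for all fixed $s,t>0$ one has $\Pr(|\xi|>N^sa)\le N^{-t}$ for large $N$, uniformly in $m$ and in all indices. An event of probability at least $1-N^{-t}$, for every $t$ and large $N$, is called *overwhelming*.

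The following standard bounds are used. Let the $\xi_i$ be independent centered real variables with uniformly bounded moments of each order. For deterministic coefficients and vectors [15], [16],
$$\sum a_i\xi_i\prec|a|,\qquad\sum a_{ij}(\xi_i\xi_j-E\xi_i\xi_j)\prec\|a\|_F,\qquad\Big\|\sum\xi_iv_iv_i^H\Big\|\prec\max|v_i|\,\Big\|\sum v_iv_i^H\Big\|^{1/2}.\tag4$$
This applies to $\sqrt s\,(\tau-1)$ with $\tau\sim\mathcal G_s$ and $s\ge1/2$.

For a uniform unit vector $\omega\in\mathbb C^p$, one has $a^H\omega\prec|a|p^{-1/2}$ and $\omega^HA\omega-\operatorname{Tr}A/p\prec\|A\|p^{-1/2}$. The singular values of a $p\times n$ standard Gaussian matrix, $p\le n$, lie in $[\sqrt n-\sqrt p,\sqrt n+\sqrt p]$ up to $O_\prec(1)$.

**Lemma B.1.** *Let $p\le N^{1/10}$ and $\Delta_0=\frac pN\sum\omega_i\omega_i^H-I$. Then $T^{-1}\propto I-\Gamma$, where*
$$\|\Delta_0\|_F\prec p/\sqrt N,\qquad\big\|\Gamma-\tfrac{p+1}p\Delta_0\big\|_F\prec p^2/N.$$
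*In particular, $\|h-1\|_\infty\prec p/\sqrt N$.*

*Proof:* The case $p=1$ is trivial. For small traceless Hermitian $\Gamma$, set
$$\mathcal F(\Gamma)=\frac pN\sum\frac{\omega_i\omega_i^H}{1-\omega_i^H\Gamma\omega_i}-(I-\Gamma)^{-1}.$$
Since $\operatorname{Tr}((I-\Gamma)\mathcal F(\Gamma))=0$, it suffices to find a zero of the traceless part $\mathcal F^0$.

The linear map $\Gamma\mapsto\frac pN\sum(\omega_i^H\Gamma\omega_i)\omega_i\omega_i^H$ has mean $\Gamma\mapsto\Gamma/(p+1)$. It is an average of independent operators of Hilbert–Schmidt norm at most $p$. By Hoeffding's inequality in Hilbert space, it is within $O_\prec(p/\sqrt N)$ of its mean. The same inequality bounds $\Delta_0$.

The quadratic remainder of the sum has trace norm at most $\frac{2p}N\sum(\omega_i^H\Gamma\omega_i)^2\le C\|\Gamma\|_F^2$. Hence, in Frobenius norm,
$$\mathcal F(\Gamma)=\Delta_0-\tfrac p{p+1}\Gamma+O_\prec(p/\sqrt N)\|\Gamma\|_F+O(\|\Gamma\|_F^2).$$
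With overwhelming probability, $\Gamma\mapsto\Gamma+\frac{p+1}p\mathcal F^0(\Gamma)$ therefore preserves the ball of radius $4\|\Delta_0\|_F$. Brouwer's theorem gives a zero, and the last display gives the estimate. ∎

Let $\alpha=p/N\le1/2$, and let $\mathbb J$ be the $N\times N$ matrix with entries $1/N$. For $\theta\in\mathbb R^N$, let $R(\theta)$ be the projector on $\operatorname{diag}(e^{\theta_i/2})\operatorname{range}Y^H$. Define
$$A(\theta)_{ij}=\frac{|R(\theta)_{ij}|^2}{\alpha(1-\alpha)}\,1_{i\neq j}.$$
The balancing vector is $\theta^*=(-\log(r_ih_i))_i$.

**Lemma B.2.** *If $p\ge N^\epsilon$, then*
$$R(0)_{ii}-\alpha\prec\sqrt p/N,\qquad\|A(0)-\mathbb J\|+\|A(\theta^*)-\mathbb J\|\prec p^{-1/4},$$
$$\|h-1\|_\infty\prec N^{-1/2},\qquad|h-1|^2=\frac N{N-p}+O_\prec(p^{-1/6}).$$

*Proof: Step 1 (the uniform projector).* Write $R=R(0)$ and $A=A(0)$. The entry $R_{ii}$ has law $\mathrm{Beta}(p,N-p)$, which gives the first bound. The rest of column $i$ is isotropic with squared norm $R_{ii}(1-R_{ii})$. Thus $A_{ij}\prec1/N$, and the row sums of $A$ are $1+O_\prec(p^{-1/2})$.

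Consider columns $i\ne j$ of $R$, with rows $i,j$ removed. Their inner product is $R_{ij}(1-R_{ii}-R_{jj})$, so their Gram matrix is $\alpha(1-\alpha)(I_2+O_\prec(p^{-1/2}))$. The pair is invariant under $U(N-2)$. It can therefore be written
$$\sqrt{\alpha(1-\alpha)/N}\;Z\,\big(I_2+O_\prec(p^{-1/2})\big),$$
with $Z$ an $(N-2)\times2$ standard Gaussian matrix. This gives $(A^2)_{ij}=N^{-1}(1+O_\prec(p^{-1/2}))$. Also $(A^2)_{ii}\prec1/N$.

Let $\|\cdot\|_*$ be the largest absolute row or column sum, which dominates $\|\cdot\|$. We obtain
$$\|A^2-\mathbb J\|_*+\|(A-\mathbb J)^2\|_*\prec p^{-1/2}.$$
Since $A$ is symmetric, $\|A-\mathbb J\|\prec p^{-1/4}$.

*Step 2 (stability).* Define the stochastic matrix
$$\mathcal K(\theta)_{ij}=\frac{|R(\theta)_{ij}|^2}{R(\theta)_{ii}(1-R(\theta)_{ii})}\,1_{i\ne j}.$$
Let $\operatorname{osc}\theta=\max\theta_i-\min\theta_i$, and suppose $\operatorname{osc}\theta\le\zeta=o(1)$. Write $R=V_0^HV_0$ with $V_0V_0^H=I_p$. Then $R(\theta)=e^{\theta/2}V_0^H(V_0e^\theta V_0^H)^{-1}V_0e^{\theta/2}$. It follows that column $i$ moves by at most $C\zeta\sqrt{R_{ii}}$ and that $R(\theta)_{ii}=R_{ii}(1+O(\zeta))$. Uniformly in such $\theta$,
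$$\|\mathcal K(\theta)-A\|_*+\|A(\theta)-A\|_*\prec\zeta+p^{-1/2}.\tag5$$

*Step 3 (leaving one vector out).* Put $W=\sum y_jy_j^H$ and $S=p\sum\omega_j\omega_j^H$. A subscript $-i$ or $-\mathcal J$ denotes omitted terms. All these matrices have eigenvalues of order $N$ with overwhelming probability. Let $\xi_i=(N-p)\,\omega_i^HW_{-i}^{-1}\omega_i-1$.

Partition the indices into blocks $\mathcal J$ of size $n\asymp p^{1/3}$. Let $\Omega=(\omega_i)_{i\in\mathcal J}$ and $\Sigma=\Omega^H\Omega$. The Wishart inversion property gives
$$\Omega^HW_{-\mathcal J}^{-1}\Omega=\Sigma^{1/2}\tilde W^{-1}\Sigma^{1/2},$$
where $\tilde W=(N-p)(I+\mathcal E)$ is an $n\times n$ white Wishart matrix with $N-p$ degrees of freedom. Here $\Sigma_{ii}=1$, $\|\Sigma-I\|\prec\sqrt{n/p}$ and $\|\mathcal E\|\prec\sqrt{n/N}$. By Woodbury's formula,
$$0\le\omega_i^H(W_{-\mathcal J}^{-1}-W_{-i}^{-1})\omega_i\le\sum_{j\in\mathcal J\setminus i}|\omega_i^HW_{-\mathcal J}^{-1}y_j|^2\prec n/N^2.$$
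Hence $\xi_i=-\mathcal E_{ii}+O_\prec(N^{-1/2}p^{-1/6})$. Within a block, the $1+\mathcal E_{ii}$ are independent with law $\mathcal G_{N-p}$. Applying (4) in each block and summing over blocks,
$$\xi_i\prec N^{-1/2},\qquad\pi_1(\xi)\prec N^{1/2}p^{-1/6},\qquad\pi_2(\xi)=\frac N{N-p}+O_\prec(p^{-1/6}).$$

Conditionally on the $\omega_j$, (4) gives $\|W_{-i}-S_{-i}\|\prec\sqrt N$. Thus $\|S_{-i}^{-1}-W_{-i}^{-1}\|\prec N^{-3/2}$. This difference is independent of $\omega_i$. Its normalized trace is within $O_\prec(N^{-2})$ of $\operatorname{Tr}(S^{-1}-W^{-1})/p$. Therefore $t_i=\omega_i^HS_{-i}^{-1}\omega_i$ satisfies
$$\log t_i=\text{const}+\xi_i+O_\prec((Np)^{-1/2}),\tag6$$
with a random constant that does not depend on $i$.

*Step 4 (the fixed point).* Define
$$\Psi_i(\theta)=\theta_i-\log\frac{R(\theta)_{ii}}{1-R(\theta)_{ii}}=-\log\Big(y_i^H\Big(\sum_{j\ne i}e^{\theta_j}y_jy_j^H\Big)^{-1}y_i\Big).$$
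Its Jacobian is $\mathcal K(\theta)$. Modulo constant vectors, $\Psi$ is thus nonexpansive for $\operatorname{osc}$, and its unique fixed point is $\theta^*$.

At $\theta^0=-\log r$, one has $\Psi(\theta^0)-\theta^0=-\log t$ modulo constants. By (6), its oscillation $\varrho$ satisfies $\varrho\prec N^{-1/2}$. Also $\operatorname{osc}\theta^0\prec p^{-1/2}$. By (5) and Step 1, $\Psi\circ\Psi$ is a $\frac12$-contraction on the ball of radius $5\varrho$ around $\theta^0$, with overwhelming probability.

This map moves $\theta^0$ by at most $2\varrho$, so it has a fixed point within $4\varrho$ of $\theta^0$. The image of that point under $\Psi$ is another fixed point within $5\varrho$. The two coincide, and hence equal $\theta^*$.

Since $\log h=\theta^0-\theta^*$ and $\sum h_i=N$, we get $\|h-1\|_\infty\prec N^{-1/2}$. Then (5) gives the bound on $A(\theta^*)$.

Finally, modulo constants, $\log h=\log t+\bar{\mathcal K}\log h$, where $\bar{\mathcal K}$ is the average Jacobian on the segment from $\theta^*$ to $\theta^0$. Since $\|\bar{\mathcal K}-\mathbb J\|\prec p^{-1/4}$, the centered versions of $\log h$ and $\log t$ differ by $O_\prec(p^{-1/4})$ in Euclidean norm. Equation (6) and $\log h_i=h_i-1+O_\prec(1/N)$ finish the proof. ∎

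## APPENDIX C: PROOF OF THEOREM IV.1 FOR $m\le N^\epsilon$

Here and in Appendix D, primes refer to the K-distributed model. We use $d_{TV}(E\mu_b,E\mu_{b'})\le E\,\mathrm{TV}(b,b')$, which holds for any coupling.

Take $X=Y$ and put $\Omega_i=\omega_i\omega_i^H-I/m$. One has $B\propto G^{-1}TG^{-1}$ and $B'=I+G^{-1}\sum(w_i-1)x_ix_i^HG^{-1}$. Moreover, $\|G^2/N-I\|_F\prec m/\sqrt N$. By Lemma B.1, up to multiples of $I$ and Frobenius errors $O_\prec(m^2/\sqrt N)$,
$$\sqrt N\log B=\frac1{\sqrt N}\sum(m+1-mr_i)\Omega_i,\qquad\sqrt N\log B'=\frac1{\sqrt N}\sum mr_i(w_i-1)\Omega_i .$$
On the real space of traceless Hermitian matrices, $\Omega_i$ is centered with covariance $I/(m(m+1))$. The two sums thus have covariances $I/m$ and $I/\kappa=(1/m+1/k)I$.

We use Yurinskii's coupling [17, Chapter 10]. Consider a sum of independent centered vectors in $\mathbb R^n$ whose third absolute moments add up to $\beta$. It can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $Ca(1+|\log a|/n)$, where $a=\beta n\delta^{-3}$.

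Here $n=m^2-1$ and $\beta\le Cm^{3/2}N^{-1/2}$. Take $\delta=N^{-1/8}$, and use the same standard Gaussian vector for both sums. With probability $1-O(N^{-1/12})$, the two sums are then within $CN^{-1/8}$ of each other. The Hoffman–Wielandt inequality and Proposition III.2(a) give a total variation distance $O(N^{-1/12})$. ∎

## APPENDIX D: PROOF OF THEOREM IV.1 FOR $p\ge N^\epsilon$

Rescale $b$ to have mean one and write $b=1+\sqrt c\,f$. Define $f'$ likewise. We construct a coupling for which, for every fixed $j\ge2$,
$$\|f\|_\infty+\|f'\|_\infty\prec p^{-1/2},\qquad|f-f'|\prec1,\qquad\pi_j(f)-\pi_j(f')\prec p^{-1/6},\tag7$$
and for which $\pi_2(f)=(1+o(1))N/k$ with overwhelming probability. Proposition III.2(c), with $J=\lceil8/\epsilon\rceil$, then bounds the distance by $Cp^{-1/7}$.

**Case $m\le k$.** Let $v$ be the spectrum of $B^{-1}-I$. By Proposition III.1, it is the spectrum of the compression to $\operatorname{range}Q$ of the diagonal matrix with entries
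$$u_i=(r_i-1)h_i+(h_i-1).$$
Condition on the $\omega_i$, which fixes $Q=R(\theta^*)$ and $h$. By (4) and Lemma B.2, $\|v\|_\infty\prec N^{-1/2}$ and $\pi_1(v)=c\sum u_i\prec\sqrt c$.

Next, $\pi_2(v)=u^\top\mathcal Qu$, where
$$\mathcal Q=(|Q_{ij}|^2)=c^2I+c(1-c)A(\theta^*),\qquad\|\mathcal Q\|=c,\qquad\|\mathcal Q\|_F\le c\sqrt m.$$
By (4), the part quadratic in $r-1$ equals $c+O_\prec(cm^{-1/2})$, and the cross term is $O_\prec(cm^{-1/2})$. Since $h-1$ is centered, Lemma B.2 shows that the remaining part is $c^2/(1-c)+O_\prec(cm^{-1/6})$. Hence
$$\pi_2(v)=\frac c{1-c}+O_\prec(cm^{-1/6}).$$

Let $v'$ be the spectrum of $B'-I$, and condition on the projector $P$ of that model. By (4), $v'$ satisfies the same three estimates, because the conditional mean of $\pi_2(v')$ is $\sum P_{ii}^2/\kappa$ and $Nc^2/\kappa=c/(1-c)$.

After normalization, $f_i=-v_i/\sqrt c+O_\prec(1/m)$ and $f_i'=v_i'/\sqrt c+O_\prec(1/m)$. Both $\pi_2(f)$ and $\pi_2(f')$ therefore equal $N/k+O_\prec(m^{-1/6})$, and higher power sums are $O_\prec(m^{-1/2})$. This proves (7) for any coupling.

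**Case $k<m$.** Now $d_i=r_ih_i$. Take $w_i=r_ih_i'$, where the $h_i'$ are independent copies of $(k/\kappa)\,\mathrm{Beta}(\kappa,k-\kappa)$, independent of $Y$. The Beta–Gamma identity gives $w_i\sim\mathcal G_\kappa$. Choose the subspace of the K-distributed model independently of everything else.

The $h_i'$ lie in $[0,2]$, have mean one and variance $k/(m(k+1))$, and satisfy $h_i'-1=w_i/r_i-1\prec k^{-1/2}$. Bernstein's inequality, after truncation, and Lemma B.2 show that both $\tilde h=h$ and $\tilde h=h'$ satisfy
$$\|\tilde h-1\|_\infty\prec k^{-1/2},\qquad\pi_1(\tilde h-1)\prec1,\qquad|\tilde h-1|^2=N/m+O_\prec(k^{-1/6}).$$

For $\phi(x)=(x-1)^j$, Taylor's formula gives
$$\sum\phi(r_i\tilde h_i)=\sum\phi(r_i)+\sum r_i\phi'(r_i)(\tilde h_i-1)+\tfrac12\sum r_i^2\phi''(\tilde r_i)(\tilde h_i-1)^2,$$
with $\tilde r_i$ between $r_i$ and $r_i\tilde h_i$. Since $r$ is independent of $\tilde h$, (4) shows that the middle sum is $O_\prec(k^{-(j-1)/2})$. The last term is zero for $j=1$, is $N/m+O_\prec(k^{-1/6})$ for $j=2$, and is $O_\prec(k^{-1/2})$ for $j\ge3$. Thus $u=d-1$ and $u'=w-1$ satisfy
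$$|u-u'|\prec1,\qquad\pi_1(u)-\pi_1(u')\prec1,\qquad\pi_j(u)-\pi_j(u')\prec k^{-1/6}\quad(j\ge2).\tag8$$
Also $\|u\|_\infty\prec k^{-1/2}$, $\pi_1(u)\prec\sqrt{N/k}$ and $\pi_2(u)=(1+o(1))N/\kappa$, and the same holds for $u'$.

Let $v$ be the sorted spectrum of $B-I$. Interlacing gives $u_{(i)}\le v_i\le u_{(i+k)}$. Hence
$$\sum_{i\le m}(v_i-u_{(i)})^2\le4k\|u\|_\infty^2\prec1,\qquad\pi_j(v)-\pi_j(u)\prec k^{-1/2}\quad(j\ge3).$$
Since $P=I-R(0)$, Lemma B.2 gives
$$\pi_1(v)=\sum P_{ii}u_i=c\,\pi_1(u)+O_\prec(1),$$
$$\pi_2(v)=\sum P_{ii}^2u_i^2+c(1-c)\,u^\top A(0)u=c^2\pi_2(u)+O_\prec(k^{-1/4}).$$
These estimates do not require $u$ to be independent of $P$. They hold in both models, so (8) holds with $v,v'$ in place of $u,u'$.

Finally, $\sqrt c\,f_i=(v_i-\bar v)/(1+\bar v)$, where the means satisfy $\bar v\prec(Nk)^{-1/2}$ and $\bar v-\bar v'\prec1/N$. Replacing $\bar v'$ by $\bar v$ changes $\pi_j(f')$ by $O_\prec(k^{-1/2})$. The binomial formula then gives (7). Moreover, $\pi_2(f)=(1+o(1))cN/\kappa=(1+o(1))N/k$. ∎

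## APPENDIX E: PROOF OF THEOREMS IV.1 AND IV.2 FOR $k\le N^\epsilon$

We compare both models with $\widehat{\mathbf M}_D$, assuming $k\ge3$ for the K-distributed one. Put $\nu=N^\epsilon$ and $q=\nu^{-42}$. Exponents denoted $C$ are absolute and independent of $\epsilon$. We fix $\epsilon\le1/100$ small enough that $\nu^C\le N^{1/100}$ for the finitely many exponents below, and we take $N$ large.

Let $\rho$ and $F_k$ be the density and distribution function of $\mathcal G_k$, and let $t_-,t_+$ be its $q$ and $1-q$ quantiles. The formula for $\rho$ gives
$$F_k(t)\le(et)^k,\qquad t\rho(t)\le kF_k(t),\qquad\rho(t)\le k(1-F_k(t)).\tag9$$
Log-concavity gives $\rho\ge\min(F_k,1-F_k)/C$. Hence, between the $q/2$ and $1-q/2$ quantiles, one has $\nu^{-C}\le t\le\nu$, $\nu^{-C}\le\rho\le\nu^C$ and $|\rho'|\le\nu^C$.

**Step 1 (the unordered weights).** We show that the multiset $\{d_i\}$ can be coupled to equal that of an i.i.d. sample $\lambda_1,\dots,\lambda_N$ from $\mathcal G_k$, except with probability $\nu^CN^{-1/2}$.

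In the K-distributed model, $k-\kappa=k^2/N$, and the family $\mathcal G_s$ has bounded Fisher information for $s\ge1/2$. Pinsker's inequality gives the claim.

For the FP estimate, condition on $\xi=h-1$. This vector is centered, and $\|\xi\|_\infty\le\nu^2N^{-1/2}$ with overwhelming probability by Lemma B.1. Permute the $d_i=r_ih_i$ uniformly at random. A Gamma integral shows that the chi-square divergence from $\mathcal G_k^{\otimes N}$ is
$$E_\varpi\prod_i(1-\xi_i\xi_{\varpi(i)})^{-k}-1,$$
where $\varpi$ is a uniform permutation. The sum $\sum\xi_i\xi_{\varpi(i)}$ has mean zero, and a transposition changes it by at most $4\|\xi\|_\infty^2$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ and Azuma's inequality, the divergence is at most $\exp(Ck^2N\|\xi\|_\infty^4)-1\le\nu^C/N$. This proves the claim.

With probability $1-O(1/\nu)$, the multisets agree and the following properties hold.

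- One has $d_j\le\nu$ and $1-P_{jj}\le\nu^2/N$ for all $j$.
- Every interval of $\rho$-mass $a$ contains between $Na/2-\nu$ and $2Na+\nu$ weights.
- The values $\lambda_{m+1},\dots,\lambda_N$ lie in $(t_-,t_+)$.
- If $k\ge3$, then $\sum_{d_j\le t_-}d_j^{-2}\le N\nu^{-13}$.

The second property follows from Chernoff's bound and a union bound. The last follows from Markov's inequality, since (9) bounds the corresponding expectation by $CNq^{1/3}$.

**Step 2 (the tails).** We first record a deterministic fact. Let $\beta_1\ge\dots\ge\beta_m$ be the eigenvalues of the compression of $\operatorname{diag}(a_1\ge\dots\ge a_N>0)$ to the range of a projector $\tilde P$. For $s>0$,
$$\sum_{j\le i}(1-\tilde P_{jj})\Big(1+\frac1{s+\log(a_j/a_i)}\Big)\le1\quad\Longrightarrow\quad0\le\log\frac{a_i}{\beta_i}\le s.\tag{10}$$
To see this, put $x=a_ie^{-s}$. The hypothesis implies $\sum_{j\le i}(1-\tilde P_{jj})/(1-x/a_j)\le1$. Bounding a norm by a trace, the leading $i\times i$ block of $I-\tilde P$ is at most $\operatorname{diag}(1-x/a_j)$. The leading block of $a^{1/2}\tilde Pa^{1/2}$ is therefore at least $xI$, and so $\beta_i\ge x$. The other inequality is interlacing.

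Apply (10) to $(D,P)$ for the weights above $t_+$, and to $(D^{-1},Q)$ for the weights below $t_-$. For the FP estimate, $1-Q_{jj}=k/N$. In the K-distributed model, write $I-P=U_0U_0^H$ with $U_0^HU_0=I_k$. Then
$$I-Q=D^{-1/2}U_0(U_0^HD^{-1}U_0)^{-1}U_0^HD^{-1/2},$$
so $1-Q_{jj}\le\nu^3/(Nd_j)$.

Set $\chi(t)=1/t$ in the lower tail of the K-distributed model, and $\chi=1$ in the other three cases. In each tail,
$$1-\tilde P_{jj}\le\nu^3\chi(d_j)/N,\qquad\chi\ge1,\qquad\sum\chi(d_j)^2\le N\nu^{-13}.$$
By (9), the logarithmic density $t\rho(t)$ is at most $\nu^{-20}/\chi(d_i)$ at all points $t\le\nu$ farther out in the tail than $d_i$. For $\chi(t)=1/t$, this uses $F_k(t)/t\le eq^{2/3}$.

Take $s=s_i=\nu^5\chi(d_i)/N$ in (10). The terms "$1$", together with the terms having $\log(a_j/a_i)>1$, contribute at most $2\nu^{-10}$. For the others, $\chi(d_j)\le e\chi(d_i)$. Counting them in dyadic intervals bounds their contribution by
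$$C\,\frac{\nu^3\chi(d_i)}N\Big(\frac{N\nu^{-20}\log N}{\chi(d_i)}+\frac\nu{s_i}\Big)=o(1).$$
Thus (10) applies, and $N\sum s_i^2\le\nu^{-3}$ in each tail.

Sort $b$ increasingly, and let $\lambda_{(1)}\le\dots\le\lambda_{(m)}$ be the sorted values of $\lambda_1,\dots,\lambda_m$. Both $b_i$ and $\lambda_{(i)}$ belong to $[d_{(i)},d_{(i+k)}]$. One has $\lambda_{(i)}=d_{(i)}$ in the lower tail and $\lambda_{(i)}=d_{(i+k)}$ in the upper tail. Therefore
$$N\sum_{\lambda_{(i)}\notin[t_-,t_+]}\log^2(b_i/\lambda_{(i)})\le2\nu^{-3}.\tag{11}$$
By the counting property, every interval $[d_{(i)},d_{(i+k)}]$ that meets $[t_-,t_+]$ has length at most $\nu^C/N$.

**Step 3 (the bulk displacement is nearly deterministic).** Consider the spectral shift function
$$\Xi(t)=\#\{d_i\le t\}-\#\{b_i\le t\}\in[0,k].$$
For $z=x+\mathrm iy$ with $y>0$, let $\Theta(z)=U_0^H(D-z)^{-1}U_0$. Jacobi's identity gives $\det\Theta(z)=\prod(b_i-z)/\prod(d_i-z)$. The eigenvalues of $\Theta(z)$ lie in the upper half-plane. The sum of their arguments equals $\pi(\mathcal P_y*\Xi)(x)$, where $\mathcal P_y$ is the Poisson kernel. Indeed, both sides are continuous, agree modulo $2\pi$, and tend to $k\pi/2$ as $y\to\infty$.

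Take $U_0=Y^H(YY^H)^{-1/2}$, $y=N^{-1/8}$ and $x\in[0,\nu]$. In the K-distributed model, $Y$ is independent of $D$, and we put $\mathsf g(z)=E[1/(w_1-z)]$. For the FP estimate, we put $\mathsf g(z)=E[r_1/(r_1-z)]$. In this case, replacing $d_i$ by $r_i$ in
$$\frac1NY(D-z)^{-1}Y^H=\frac1N\sum\frac{kr_i\omega_i\omega_i^H}{d_i-z}$$
costs at most $\nu^CN^{-1/2}y^{-2}$.

In both models we are left with an average of i.i.d. matrices with mean $\mathsf g(z)I$. Apply (4) entrywise on a fine grid in $x$, and use $YY^H/N=I+O(\nu^CN^{-1/2})$. With overwhelming probability, uniformly in $x$,
$$\|\Theta(z)-\mathsf g(z)I\|\le\nu^CN^{-1/4}.$$
Since $\operatorname{Im}\mathsf g(z)\ge y/(C\nu^2)$, it follows that $\mathcal P_y*\Xi=\frac k\pi\arg\mathsf g+O(\nu^CN^{-1/8})$ on $[0,\nu]$.

Split $[t_-,t_+]$ into at most $\nu/\eta$ intervals $I_\ell$ of equal length $\eta\asymp N^{-1/12}$. The bound $\|1_{I_\ell}-\mathcal P_y*1_{I_\ell}\|_{L^1}\le Cy\log N$ gives
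$$\int_{I_\ell}\Xi=\Xi_\ell+O(\nu^CN^{-1/8}),$$
where $\Xi_\ell=\frac k\pi\int_{I_\ell}\arg\mathsf g(x+\mathrm iy)\,dx\in[0,k\eta]$ is deterministic.

Put $\Xi^0(t)=\#\{j>m:\lambda_j\le t\}$ and $\mathcal I_\ell=\{i:\lambda_{(i)}\in I_\ell\}$. Then $|\mathcal I_\ell|\ge\nu^{-C}N\eta$. Integrate the identity $\#\{\lambda_{(i)}\le t\}-\#\{b_i\le t\}=\Xi-\Xi^0$ over $I_\ell$. At most $k+1$ intervals $[d_{(i)},d_{(i+k)}]$ contain a given endpoint, so
$$\sum_{\mathcal I_\ell}(b_i-\lambda_{(i)})=\Xi_\ell-\int_{I_\ell}\Xi^0+O(\nu^CN^{-1/8}).\tag{12}$$

**Step 4 (absorbing the displacement).** On each $I_\ell$, let $\psi$ be a multiple of a fixed nonnegative smooth bump rescaled to $I_\ell$, chosen so that
$$m\int_{I_\ell}\psi\rho=\Xi_\ell-\int_{I_\ell}\Xi^0 .$$
Set $\psi=0$ elsewhere. This function depends only on $\lambda_{m+1},\dots,\lambda_N$. It satisfies $|\psi|\le\nu^C/N$ and $|\psi'|\le\nu^C/(N\eta)$.

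The map $t\mapsto t+\psi(t)$ is increasing and preserves each $I_\ell$. Conditionally on $\psi$, the variables $\tilde\lambda_i=\lambda_i+\psi(\lambda_i)$, $i\le m$, are i.i.d. with density $\rho\cdot(1+O(\nu^C/(N\eta)))$. By tensorization of the chi-square divergence, their joint law is within $\nu^C/(\sqrt N\eta)$ of $\mathcal G_k^{\otimes m}$ in total variation. The same bound thus holds between $E\mu_{\tilde\lambda}$ and the law of $\widehat{\mathbf M}_D$.

By Hoeffding's inequality, with overwhelming probability,
$$\sum_{\mathcal I_\ell}\psi(\lambda_{(i)})=m\int_{I_\ell}\psi\rho+O(\nu^CN^{-1/2}).$$
With (12), the differences $u_i=b_i-\tilde\lambda_{(i)}$ on the sets $\mathcal I_\ell$ satisfy
$$|u_i|\le\nu^C/N,\qquad\Big|\sum_{\mathcal I_\ell}u_i\Big|\le\nu^CN^{-1/8}.$$

Change the tail coordinates using (11) and Proposition III.2(a). Change the others using Proposition III.2(b), with length $2\eta$ and $t_0=t_-/2$. This gives
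$$\mathrm{TV}(b,\tilde\lambda)\le C\nu^{-3/2}+\nu^C\big(N^{-1/4}\eta^{-2}+\eta\big)^{1/2}\le C\nu^{-3/2}+\nu^CN^{-1/24}.$$
Adding the exceptional probabilities, each model is within $O(1/\nu)$ of $\widehat{\mathbf M}_D$. This proves Theorem IV.2 and, by the triangle inequality, the remaining case of Theorem IV.1. ∎

## APPENDIX F: PROOF OF THEOREM IV.3

The matrix $\Delta$ is traceless and unitarily invariant. The conjugation action on traceless matrices is irreducible, so Schur's lemma gives the stated covariance structure, with
$$N\sigma^2=E\mathcal S,\qquad\mathcal S=\frac{N\|\Delta\|_F^2}{m^2-1}.$$
The same holds for the two comparison models. We use $\widehat{\mathbf M}_K$ for $k\ge3$ and $\widehat{\mathbf M}_D$ for $k\le2$. Let $Z$ denote $\sqrt N\operatorname{Tr}(A\Delta)$ in the comparison model.

**The K-distributed model.** The normalized trace of $N^{-1}\sum w_ix_ix_i^H$ is $1+O_\prec(N^{-1/2})$. Hence $Z$ is within $CN^{-1/3}$ in $L^2$ of
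$$N^{-1/2}\sum w_i\,x_i^HAx_i .$$
The summands are i.i.d. and centered, with variance $1+1/\kappa$ and bounded third moments.

**The model $\widehat{\mathbf M}_D$ for $k\le2$.** Let $G_1=(\sum_{i\le m}x_ix_i^H)^{1/2}$. The Powers–Størmer inequality gives $\|G-G_1\|_F^2\le\sum_{i>m}|x_i|^2\prec N$. Replacing $G$ by $G_1$ thus changes $m^{-1}GU\operatorname{diag}(\lambda)U^HG$ by a unitarily invariant matrix $\mathcal R$ with $\|\mathcal R\|_F\prec1$. This matrix satisfies $\operatorname{Tr}\mathcal R/m\prec N^{-1/2}$ and, by Schur's lemma,
$$E(\operatorname{Tr}A\mathcal R)^2\le E\|\mathcal R\|_F^2/(m^2-1).$$
Since $G_1U$ is a standard Gaussian matrix, $Z$ is within $CN^{-1/3}$ in $L^2$ of a variable distributed as $\sqrt N\,m^{-1}\sum_{i\le m}\lambda_ix_i^HAx_i$. Its variance is $1+1/\kappa+O(1/N)$.

In both cases, the Berry–Esseen theorem and Theorems IV.1 and IV.2 give the normal approximation. We also have $E\mathcal S=EZ^2=1+1/\kappa+O(N^{-1/3})$ in the comparison model.

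**Transfer of the moment.** We check that $\mathcal S\prec1$ in all the models used. With $b$ rescaled to mean one,
$$\|b\|_\infty\prec1,\qquad|b-1|\prec m/\sqrt N.$$
For $m\le N^\epsilon$, this follows from the expansions of Appendix C. For $p\ge N^\epsilon$, it follows from $|b-1|^2=c\,\pi_2(f)\prec m/k$. For $k\le N^\epsilon$, the unscaled $b_i$ are $O_\prec(1)$ and have mean at least $1/2$ with overwhelming probability, by interlacing.

Given $b$, let $S=\operatorname{diag}(b)^{1/2}G^2\operatorname{diag}(b)^{1/2}/N$, with $G$ independent of $b$. The spectrum of $[S]$ has the same law as under $\mu_b$. One has
$$\|S-I\|_F\le|b-1|+\|b\|_\infty\|G^2/N-I\|_F\prec m/\sqrt N,\qquad\operatorname{Tr}S/m=1+O_\prec(N^{-1/2}).$$
Hence $\mathcal S\prec1$. Also $\mathcal S\le2N$ always. Truncating $\mathcal S$ at $N^{\gamma/2}$ and using the total variation bounds transfers its expectation to the FP estimate, with error $O(N^{-\gamma/2})$. Decreasing $\gamma$ completes the proof. ∎
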